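# On the bias of weighted model selection criteria for data with correlated errors

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of Wei's (2009) bound on the bias of weighted selection criteria for linear fits with correlated errors. The classical covariance identity gives an exact two-term formula for the corrected bias, and the bound follows by the triangle inequality. It agrees with the published bound when the penalty is positive and its second-order remainder is non-negative. For a negative remainder the published bound can fail, and an absolute value repairs it. The same computation proves Wei's corollary on asymptotic efficiency under his three limit conditions, without his growth condition on the normalizing function. That function must take the same value at the two minimizers being compared, a tacit assumption of the original proof that cannot be omitted.

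**Keywords** Correlated errors · Covariance penalty · Generalized cross-validation · Model selection · Prediction risk

## 1 Introduction

Suppose that the observations follow the model

$$y=f+\epsilon,\qquad E(\epsilon)=0,\qquad \mathrm{Var}(\epsilon)=\sigma^2V^{-1},$$

where $f\in\mathbb R^n$ is fixed, $\sigma^2>0$ and $V$ is positive definite. A linear fit $\hat f=Hy$ is often assessed by dividing its residual mean square by a function of $\mathrm{Tr}(H)$. For $V=I$, the best-known criterion of this kind is generalized cross-validation (GCV). The GCV theorem bounds its bias as an estimator of the prediction risk (Craven and Wahba 1979; Golub et al. 1979; Eubank 1988, Theorem 2.1).

Wei (2009, Theorem 1) extended this bound to general $V$, general normalization and a class of penalties. His proof, the only one of the weighted theorem known to me, follows the classical pattern. The risk and the expected criterion are each expanded into a squared bias and traces. The expansions are then substituted into the relative error, and the resulting compound fraction is split and bounded.

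The proof below compares the residual with the prediction error directly. Their mean squares differ by one cross term, so the expected criterion need not be decomposed into bias and variance. This comparison is the covariance identity behind the $C_L$ statistic of Mallows (1973), developed by Efron (1986, 2004) and reviewed by Rosset and Tibshirani (2017, Sect. 2.2). Its connection with GCV is also known: see Li (1985), Efron (1986, Remark W) and Arlot (2019). The closest use is that of Jansen (2015), who studies the efficiency of GCV in sparse variable selection by comparing it with $C_p$. The contribution here is to apply this idea to Wei's class, where his correction term reduces the bias to the two terms in (3) below.

Section 2 states the results. Section 3 gives two examples showing why the published statements need amendment. Applications and a discussion follow in Sects. 4 and 5. The proofs, which rely on none of the cited results, are in Sect. 6.

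## 2 Weighted selection criteria

### 2.1 Weighted risks and weighted selection criteria

Let $h=(\alpha,\lambda)$ collect the correlation and selection parameters. Write $V=V(\alpha)$, let $H=H_v(h)$ be any nonrandom $n\times n$ matrix, and let $\psi=\psi[V(\alpha)]>0$ be the normalizing function. As in Wei (2009), expectations at $h$ are taken with error covariance $\sigma^2V^{-1}(\alpha)$. The argument $h$ is usually suppressed.

Let $y^\star=f+\epsilon^\star$ be new observations, where $\epsilon^\star$ is uncorrelated with $\epsilon$ and has the same mean and covariance. With $\|u\|_V^2=u^tVu$, put

$$R=\frac{E\|\hat f-f\|_V^2}{\psi},\qquad P=\frac{E\|y^\star-\hat f\|_V^2}{\psi},\qquad \hat\sigma^2=\frac{\|y-\hat f\|_V^2}{\psi}.$$

In Wei's notation, $R=E[\mathrm{WT}(h)]$ and $P=\mathrm{WP}(h)$. Further, let

$$1_v=\frac n\psi,\qquad \mu_1=\frac{\mathrm{Tr}(H)}{\psi},\qquad \mu_2=\frac{\mathrm{Tr}(H^tVHV^{-1})}{\psi}.$$

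Given a penalty $\phi_W(x)=1-2x+p(x)$, abbreviate $\phi=\phi_W(\mu_1)$ and $p=p(\mu_1)$. The criterion and its correction term are

$$W=\frac{\hat\sigma^2}{\phi},\qquad r=\frac{2(1_v-1)\mu_1\sigma^2}{\phi}. \tag{1}$$

Throughout, $\phi\neq0$, so that $W$ is defined, and $\mu_2>0$, as Wei assumes. His penalties satisfy

$$\lim_{x\to0}p(x)/x^2=c \tag{2}$$

for a finite $c$, where $p(0)=0$ is understood. Neither (2) nor his assumption that $\mu_1$ is bounded is needed for the theorem.

### 2.2 Properties of weighted selection criteria

**Theorem 1** *For every $h$ with $\phi\ne0$ and $\mu_2>0$,*

$$P-\{E(W)-r\}=\frac{pP-2\mu_1R}{\phi}. \tag{3}$$

*Consequently,*

$$\frac{|P-\{E(W)-r\}|}{R}\le\frac1{|\phi|}\left\{2|\mu_1|+|p|+\frac{1_v|p|}{\mu_2}\right\}. \tag{4}$$

The bound printed in Wei (2009) is

$$e(h)=\frac1\phi\left\{\left(\left|\frac p{\mu_1}\right|+2\right)|\mu_1|+\frac{1_v\,p}{\mu_2}\right\}.$$

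It equals the right side of (4) when $\phi>0$ and $p\ge0$. The last step of the original proof uses these signs without stating them. Section 3.1 shows that the printed bound is false in general for $p<0$. Identity (3) gives the exact value of the quantity being bounded for all signs.

**Corollary 1** *Let $h_n^*$ minimize $R$ and let $\hat h_n$ minimize $E(W)$ over the same set, with $\psi$ taking the same value at both points. Suppose that, for $h_n=h_n^*$ and for $h_n=\hat h_n$,*

$$\mu_1(h_n)\to0,\qquad \frac{\mu_1^2(h_n)}{\mu_2(h_n)}\to0,\qquad \frac{(1_v-1)\mu_1(h_n)}{\mu_2(h_n^*)}\to0. \tag{5}$$

*If the penalty satisfies (2), or more generally if $p=O(\mu_1^2)$ along both sequences, then*

$$\lim_{n\to\infty}\frac{R(\hat h_n)}{R(h_n^*)}=1.$$

Conditions (5) are those of Wei's Corollary 1, and there too they presuppose that both minimizers exist. His additional assumption $\psi=O(n)$ is not needed.

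The requirement of a common $\psi$ holds automatically when $\alpha$ is known or $\psi=n$. Wei's proof uses it by treating $1_v$ as a constant, and Sect. 3.2 shows that the conclusion can fail without it.

The theorem and the corollary are proved in Appendices A and B.

## 3 Numerical examples

In both examples $f=0$, $\sigma^2=1$ and $H$ is an orthogonal projection of rank $l$.

### 3.1 A penalty with negative remainder

Take $V=I$, $\psi=n=4$, $l=1$ and $\phi_W(x)=1-2x-x^2$, which satisfies (2). Then

$$\mu_1=\mu_2=R=\tfrac14,\qquad P=\tfrac54,\qquad \phi=\tfrac7{16},\qquad E(W)=\tfrac{12}7,\qquad r=0.$$

Both sides of (4) equal $13/7$, whereas $e(h)=5/7$. Thus (4) can be attained, and the absolute value in its last term cannot be removed.

### 3.2 A normalization that varies between candidates

Take $\phi_W(x)=(1-x)^2$, $V(\alpha)=\alpha^{-1}I$ and $\psi=\mathrm{Tr}(V)$, so that $1_v=\alpha$. Let the two candidates be $(\alpha,l)=(1,1)$ and $(1-n^{-1/2},2)$. For each of them,

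$$\mu_1=\mu_2=R=\frac{l\alpha}{n},\qquad E(W)=\frac{\alpha(1-l/n)}{(1-l\alpha/n)^2}=\alpha+O(n^{-1}).$$

For large $n$, the first candidate is the only minimizer of $R$ and the second is the only minimizer of $E(W)$. Conditions (2) and (5) hold and $\psi=O(n)$, yet $R(\hat h_n)/R(h_n^*)\to2$.

## 4 Applications

### 4.1 The classical criteria

Table 1 gives the remainders of the six penalties considered by Wei.

**Table 1** Penalties and their remainders

| Criterion | $\phi_W(x)$ | $p(x)$ |
|---|---|---|
| GCV | $(1-x)^2$ | $x^2$ |
| AIC | $e^{-2x}$ | $e^{-2x}-1+2x$ |
| T | $1-2x$ | $0$ |
| FPE | $(1-x)/(1+x)$ | $2x^2/(1+x)$ |
| $nS$ | $1/(1+2x)$ | $4x^2/(1+2x)$ |
| $U$ | $(1-x)(n-1-nx)/(n-1)$ | $x(nx-1)/(n-1)$ |

The first five satisfy $0\le p(x)\le4x^2$ for $x\ge0$. The last does so for $x\ge1/n$ and $n\ge2$, although it does not satisfy (2). On these ranges, Theorem 1 gives the printed bound wherever $\phi>0$, and the penalty condition of Corollary 1 holds. For the criterion T, the left side of (4) is exactly $|2\mu_1/(1-2\mu_1)|$ for every $f$.

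### 4.2 Weighted linear regression

Let $X$ have full column rank $l$, with $0<l<n$. Take $H=X(X^tVX)^{-1}X^tV$ and $\psi=n$. Since $H^tVH=VH$, both $\mu_1$ and $\mu_2$ equal $x=l/n$. If $f=X\beta$, then $R=\sigma^2x$ and $P=\sigma^2(1+x)$, so (3) becomes

$$P-E(W)=\sigma^2\,\frac{(1+x)p(x)-2x^2}{\phi_W(x)}.$$

The bias vanishes precisely when $p(x)=2x^2/(1+x)$. This recovers the familiar unbiasedness of FPE under a correct model.

## 5 Concluding discussion

The original proof of the theorem is already elementary, so the saving there is modest. The present argument removes the explicit squared bias, the separate evaluation of the residual quadratic form and the compound fraction. The trace $\mu_2$ plays no part in (3) and enters only through the fact that a mean square is at least a variance. The argument also explains $r$: it changes the covariance penalty $2\sigma^2\mu_1$ into $2\mu_1(P-R)$, which leaves only the two risks.

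For the corollary, a single asymptotic relation replaces the two-sided bounds, the auxiliary level set and the chain of inequalities in $e$ and $r$. Each condition in (5) controls one of its three error terms.

Like the original results, these concern the expected criterion under the stated covariance. They make no claim about the random minimizer of $W$ or about a misspecified $V$.

## 6 Appendix: Proofs

### 6.1 Appendix A: Proof of Theorem 1

Put $d=\hat f-f$, which is $H\epsilon$ plus a constant vector. The prediction error is $\epsilon^\star-d$ and the residual is $\epsilon-d$. Since

$$E\|\epsilon^\star\|_V^2=E\|\epsilon\|_V^2=n\sigma^2,\qquad E(\epsilon^{\star t}Vd)=0,\qquad E(\epsilon^tVd)=\sigma^2\,\mathrm{Tr}(VHV^{-1})=\sigma^2\,\mathrm{Tr}(H),$$

expanding the squares gives

$$P=R+1_v\sigma^2,\qquad E(\hat\sigma^2)=P-2\sigma^2\mu_1. \tag{6}$$

By (1) and (6),

$$\phi\,\{E(W)-r\}=P-2\mu_11_v\sigma^2=(1-2\mu_1)P+2\mu_1R.$$

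Subtracting this from $\phi P=(1-2\mu_1)P+pP$ proves (3).

A mean square is at least the corresponding variance, so

$$R\ge \mathrm{Tr}[V\,\mathrm{Var}(d)]/\psi=\sigma^2\mu_2. \tag{7}$$

Hence $0<P/R\le1+1_v/\mu_2$, and the triangle inequality in (3) gives (4). ∎

### 6.2 Appendix B: Proof of Corollary 1

Along either sequence, $p=O(\mu_1^2)$ and $\phi\to1$. By (6),

$$E(W)-P=\frac{(2\mu_1-p)\{R+(1_v-1)\sigma^2\}-\sigma^2p}{\phi}
=O\big(|\mu_1|R+\sigma^2\mu_1^2+\sigma^2|(1_v-1)\mu_1|\big).$$

By (7) and the minimality of $R(h_n^*)$, the risk $R(h_n)$ is at least $\sigma^2\mu_2(h_n)$ and at least $\sigma^2\mu_2(h_n^*)$. The three conditions in (5) therefore make the three error terms, in order, $o(R)$. Thus, along both sequences,

$$E(W)=1_v\sigma^2+\{1+o(1)\}R.$$

The common term $1_v\sigma^2$ cancels from $E[W(\hat h_n)]\le E[W(h_n^*)]$, which gives

$$1\le \frac{R(\hat h_n)}{R(h_n^*)}\le1+o(1).\qquad ∎$$
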